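\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}

\title{Binary Quantized Neural Networks Prune to\\ Size Polynomial in Their Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many nonzero weights a binary quantized neural network, with
weights and biases in $\{0,1\}$, needs in order to reproduce its own
predictions. On $m$ examples each neuron needs at most $2m$ incoming weights,
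but applying this rule layer by layer gives a bound exponential in the depth
$L$. We prove that the dependence on depth is polynomial. By deleting weights
and resetting biases, every network with $\omega$ outputs can be reduced to
$(2m\omega L)^{2^{O(m^2)}}$ weights without changing a prediction, whatever its
width, wiring, and input dimension. The exponent must grow with $m$: some
single-output architectures need $\Omega(L^r)$ weights to fit a fixed set of
$6r+2$ examples. As a consequence, for fixed input and output dimensions,
training takes quasi-polynomial time on architectures of polylogarithmic depth.
The proof keeps the original behavior of polynomially many bottleneck neurons
and replaces the rest of the network by disjoint formulas.
\end{abstract}

\section{Introduction}

Once a network fits its data, how much of it is needed? We consider the binary
model of \citet{ganian2026}, in which an architecture is given and all weights
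and biases are chosen from $\{0,1\}$. A solution is then a subgraph of the
architecture with a bias at each neuron. We may shrink this subgraph, but we
may not add connections. A function with a small circuit can therefore still be
expensive, because that circuit may not fit into the architecture.

\citet{jiang2026} identify three settings in which solutions are very sparse.
With $\alpha$ inputs and $\omega$ outputs, some solution is a union of $\omega$
input--output paths if the data form a chain, of $\alpha\omega$ paths if there
are no biases, and of $2\omega$ paths if $\alpha=2$. Outside these settings, one
can still observe that a neuron needs at most $2m$ parents on $m$ examples. Each
of those needs its own parents, however, and the resulting bound is about
$\omega(2m)^L$ at depth $L$. In a tree this growth can be avoided, since a
signal that occurs twice along a branch can be copied. In a general architecture
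the copying path overwrites neurons that are in use elsewhere. This leads to our
question:
\begin{quote}\itshape
Can an architecture force a fixed learning task to use exponentially many
weights in the depth, or does every solution contain one of polynomial size?
\end{quote}

We show that polynomial size always suffices. Every network has a subnetwork
with $(2m\omega L)^{2^{O(m^2)}}$ weights and the same predictions
(Theorem~\ref{thm:main}). There is no assumption on the data or the
architecture. Taking the whole input cube as the data, a network with a fixed
number of inputs can be pruned to size polynomial in $\omega L$ while computing
the same function.

No single polynomial works for all tasks. For every $r$ there is a set of $6r+2$
examples on which some single-output architectures need $\Omega(L^r)$ paths
(Theorem~\ref{thm:lower}). In particular, the bounded path witnesses of
\citet{jiang2026} do not exist in general. Table~\ref{tab:paths} compares the
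bounds. The upper bound also gives a training algorithm. For fixed $\alpha$ and
$\omega$ it runs in time $2^{L^{O(1)}}$ times a polynomial in the instance size
(Corollary~\ref{cor:alg}), where the layer-by-layer bound would give a doubly
exponential factor.

The upper bound has two parts. We first \emph{freeze} a set of neurons, which
will keep their original behavior, until no bottleneck remains. Freezing a
neuron creates a new demand, so this process could grow exponentially. We
control it by showing that freezing the deepest vertex of a suitable minimum cut
does not increase the flow into any layer (Section~\ref{sec:freeze}). We then
compute the frozen neurons from one another by disjoint formulas. The formulas
are built in $m^2$ rounds, and each round leaves enough spare capacity for later
formulas to pass through after a small local repair (Section~\ref{sec:rebuild}).

\begin{table}[t]
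\caption{Number of input--output paths needed to support a solution. The first
three rows are due to \citet{jiang2026}. The lower bound holds for each fixed
$m\ge8$, already with $\omega=1$.}
\label{tab:paths}
\centering\smallskip
\begin{tabular}{@{}ll@{}}
\toprule
Setting & Paths\\
\midrule
Chain-ordered data & at most $\omega$\\
Bias-free & at most $\alpha\omega$\\
Two inputs & at most $2\omega$\\
General, upper bound (Theorem~\ref{thm:main}) & $(2m\omega L)^{2^{O(m^2)}}$\\
General, lower bound (Theorem~\ref{thm:lower}) & $\Omega(L^{\lfloor(m-2)/6\rfloor})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
The closest result is the proposition of \citet{jiang2026} on aggregation trees.
It bounds the number of signals that a tree-shaped part of a network must read,
and it does not apply when vertices are shared. \citet{ganian2026} obtain
tractability from low dimensions combined with bounded width or treewidth. For
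real-valued networks, \citet{serra2021} compress exactly by detecting stable
neurons, and \citet{tukan2022} prune approximately using Carath\'eodory's
theorem. In network coding, \citet{langberg2006} bound the number of coding
nodes needed for acyclic multicast independently of the network size. We use
several known tools. Tracing a pair of examples backwards through a circuit is
the argument of \citet{kw1990}. Gammoids go back to \citet{perfect1968}, and
\citet{kratsch2020} combine them with closest cuts to sparsify graphs. That
expansion yields short augmenting paths is also a familiar idea
\citep{motwani1994}.

\section{Model and Preliminaries}
\label{sec:prelim}

\paragraph{Architectures and networks.}
An \emph{architecture} of depth $L\ge1$ is a DAG with layers $V_0,\dots,V_L$
whose arcs lead from one layer to the next. Its sources form $V_0$ and are the
$\alpha$ inputs. Its sinks form $V_L$ and are the $\omega$ outputs. A
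\emph{binary network} $(w,b)$ gives each arc a weight and each non-input vertex
a bias, both in $\{0,1\}$. Arcs of weight one are \emph{selected}, and their
number is the \emph{size} of the network. A non-input vertex $v$ fires if at
least $1+b(v)$ of its selected parents fire. Its selected parents and its bias
form its \emph{gate}. In particular, a gate can compute zero, a copy of a
parent, an OR of parents, or an AND of two parents.

A \emph{subnetwork} of $(w,b)$ is a network $(w',b')$ with $w'\le w$. Allowing
$b'\ne b$ is necessary for our purposes: a complete binary tree of AND gates
computes zero as soon as one arc is deleted.

\paragraph{Profiles and pairs.}
Let $x^{(1)},\dots,x^{(m)}$ be the distinct input vectors of a training set
$\calD$, and put $x^{(0)}=0$. The \emph{profile} $\lambda(v)$ lists the
activations of $v$ on $x^{(0)},\dots,x^{(m)}$. Its coordinate $0$ is always
zero. A \emph{pair} is a tuple $(p,q)$ with $1\le p\le m$, $0\le q\le m$, and
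$p\ne q$, so there are $m^2$ pairs. A profile $f$ \emph{separates} $(p,q)$ if
$f_p=1$ and $f_q=0$. A vertex separates a pair if its profile does.

\begin{lemma}[Pair inheritance]
\label{lem:inherit}
If a non-input vertex separates a pair, then so does one of its selected
parents.
\end{lemma}

\begin{proof}
For the pair $(p,q)$, more selected parents fire on $x^{(p)}$ than on $x^{(q)}$.
\end{proof}

\paragraph{The reversed graph.}
Fix a network. For each vertex $v$ and each example on which it fires, keep
$1+b(v)$ selected parents that fire on that example, and deselect all other
arcs. No profile changes. Let $H$ consist of the outputs with nonzero profile
and the vertices that reach them along the remaining selected arcs, with these
arcs \emph{reversed}. Thus arcs of $H$ lead from a vertex to its parents,
out-degrees are at most $2m$, all profiles are nonzero, and the sinks of $H$ are
inputs. A vertex of $V_i$ has \emph{depth} $d(v)=L-i$. We put
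\[
M=2m\omega(L+1),\qquad\text{so that}\qquad |V(H)|\le M^{L+1}.
\]
Sections~\ref{sec:freeze} and~\ref{sec:rebuild} and the appendices take place
in $H$, and $\lambda$ always denotes the profiles in the given network. All
constants in $O(\cdot)$ notation there are absolute.

\section{Frozen Sets: Removing the Bottlenecks}
\label{sec:freeze}

\subsection{Ranks and Scores}

Let $K\subseteq V(H)$ contain all inputs and outputs of $H$. Its vertices are
\emph{frozen}, and the others are \emph{free}. For a non-input vertex $v$ and a
pair $\tau$, a \emph{$\tau$-path} from $v$ is a path of positive length whose
interior is free and whose last vertex is frozen and separates $\tau$. Let
$h(v,\tau)$ be the largest depth at which such a path ends, or $0$ if there is
none. Put $S(v)=\{\tau:h(v,\tau)>0\}$. The \emph{rank} of $v$ is $|S(v)|$, and
its \emph{score} is $\sum_\tau h(v,\tau)\le m^2L$.

\begin{lemma}[Monotonicity]
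\label{lem:mono}
Let $v$ be a non-input vertex.
\begin{enumerate}[label=(\alph*),nosep]
\item $S(v)$ contains every pair that $v$ separates. In particular, $v$ has
positive rank.
\item If $u$ is a free parent of $v$, then $S(u)\subseteq S(v)$.
\item Freezing a set $Z$ of free vertices increases no value $h(v,\tau)$. If
$v\notin Z$ and the score of $v$ does not change, then for each $\tau\in S(v)$
one of the original $\tau$-paths from $v$ avoids $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Lemma~\ref{lem:inherit} until a frozen vertex is reached. For
(b), prepend $v$ to a $\tau$-path from $u$. For (c), a new $\tau$-path either is
an original one or ends in $Z$. In the second case Lemma~\ref{lem:inherit}
extends it to an original $\tau$-path that ends strictly deeper.
\end{proof}

A non-input vertex is an \emph{exit} if all its free parents have smaller rank.
A \emph{terminal} is a frozen non-input vertex that is not an exit. For
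$1\le j\le m^2$, let $X_j$ be the set of terminals of rank $j$ and $U_j$ the set
of free vertices of rank $j$. Let $H_j$ be the graph on $X_j\cup U_j$ formed by
the arcs that end in $U_j$. Its sinks are the exits in $U_j$, no arc enters a
terminal, and $S$ is constant along its paths.

\subsection{Stable Sets}

Give each vertex the capacity $c(v)=L+1-d(v)$, and let $c(A)$ be the total
capacity of a set $A$. Capacities decrease with depth; this will supply the
spare room used in Section~\ref{sec:rebuild}. For $A\subseteq U_j$, let $\mu(A)$
be the maximum size of a multiset of paths in $H_j$ from $X_j$ to $A$ that uses
each vertex $v$ at most $c(v)$ times. For $Y\subseteq V(H_j)$, let $N_Y$ be the
set of vertices reachable from $X_j\setminus Y$ in $H_j-Y$. We need two standard
facts \citep{perfect1968,schrijver2003}.

\begin{fact}[Flows and cuts]
\label{fact:flow}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
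\item Replace each vertex $v$ of $H_j$ by $c(v)$ copies, and each arc by all
arcs between the corresponding copies. The sets of ends of vertex-disjoint paths
starting at copies of terminals are the independent sets of a matroid. The
copies of $A$ have matroid rank $\mu(A)$, so $\mu$ is monotone and submodular.
\item If $A\cap N_Y=\emptyset$, then $\mu(A)\le c(Y)$. Every $A$ has a
\emph{closest cut}: a set $Y$ with $A\cap N_Y=\emptyset$ and $c(Y)=\mu(A)$, such
that $\mu(A\cup\{v\})>\mu(A)$ for all $v\in N_Y\cap U_j$.
\end{enumerate}
\end{fact}

The closest cut is the one given by reachability from the terminals in the
residual graph of a maximum flow.

\begin{definition}[Stable set]
Given positive integers $B_1,\dots,B_{m^2}$, the set $K$ is \emph{stable} if the
following hold.
\begin{enumerate}[label=(S\arabic*),nosep]
\item All parents of a frozen exit are frozen.
\item Let $1\le j\le m^2$, and let $Z$ be a set of at most $B_j$ free vertices,
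each of which has rank below $j$ or is an exit of rank $j$. Let $A_Z$ be the set
of exits in $U_j\setminus Z$ whose score would not change if $Z$ were frozen.
Then $\mu(A_Z)=c(X_j)$.
\end{enumerate}
\end{definition}

By (S1), frozen exits can keep their gates. By (S2), the terminals can send
their full capacity to exits that lose nothing when a small set is made
unavailable.

\begin{proposition}[Small stable sets]
\label{prop:stable}
Put $\kappa_{m^2+1}=\omega$ and $\kappa_j=M^8B_j\kappa_{j+1}$. There is a stable
set with at most $\kappa_1$ non-input vertices in which
$|X_j|\le M^3\kappa_{j+1}$ for every $j$.
\end{proposition}

The proof is in Appendix~\ref{app:stable}. The bound on $|X_j|$ does not involve
$B_j$, so we may choose $B_j$ much larger than $|X_j|$. For a sufficiently large
absolute constant $C$, we set
\begin{equation}
\label{eq:param}
s_0=1,\qquad s_j=(s_{j-1}M^m)^C,\qquad B_j=(s_{j-1}M^m\kappa_{j+1})^C .
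\end{equation}
The $s_j$ are defined first, in increasing order of $j$. The $B_j$ and
$\kappa_j$ are then defined in decreasing order. All of these numbers are at
most $M^{2^{O(m^2)}}$. From now on, $K$ is the stable set given by
Proposition~\ref{prop:stable} for these parameters.

\section{Rebuilding the Network: Repairable Forests}
\label{sec:rebuild}

\subsection{Forests and Patches}

A \emph{tree at} a non-input vertex $v$ is an out-tree in $H$ rooted at $v$
whose other vertices are free, together with a gate at each of its vertices. A
gate selects the out-neighbors of its vertex in the tree, and possibly some
frozen parents. Those parents do not count as vertices of the tree. The tree
computes a profile at $v$ when each of them supplies its original profile. A
\emph{$j$-forest} consists of vertex-disjoint trees, one at each terminal $x$ of
rank at most $j$, where the tree at $x$ computes $\lambda(x)$. By
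Lemma~\ref{lem:mono}(b), all its vertices have rank at most $j$.

Our goal is a small $m^2$-forest. Trees of higher rank will have to pass through
the region occupied by a $j$-forest, so the induction needs a stronger
hypothesis. Let $\calF$ be a $j$-forest, $e$ a free vertex of rank at most $j$,
and $\tau$ a pair. A \emph{patch of $\calF$ for $(e,\tau)$} is a $j$-forest
$\calF'$ together with a tree at $e$ that is disjoint from $\calF'$ and computes
a profile separating $\tau$. Its \emph{footprint} is the set of vertices of this
additional tree and of all trees that belong to exactly one of $\calF$ and
$\calF'$.

Patches with disjoint footprints can be applied simultaneously. Indeed, each
tree of $\calF$ is replaced at most once, new trees from different patches are
disjoint, and every new tree avoids the trees that no patch replaces.

\begin{definition}[Repairable forest]
A $j$-forest is \emph{$s$-repairable} if for every vertex set $Z$ there is a set
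$Z^+$ of at most $s|Z|$ vertices with the following property. If $e$ is free and
has rank at most $j$, and some $\tau$-path from $e$ has no free vertex in $Z^+$,
then there is a patch for $(e,\tau)$ whose footprint has at most $s$ vertices
and avoids $Z$.
\end{definition}

The empty $0$-forest is $1$-repairable. For the next two subsections, fix
$j\ge1$, write $s=s_{j-1}$, and let $\calF$ be an $s$-repairable $(j-1)$-forest.

\subsection{Generators}

A \emph{kit} at an exit $u\in U_j$ specifies, for each $\tau\in S(u)$, either a
frozen parent that separates $\tau$, or a free parent $e$ and a patch of $\calF$
for $(e,\tau)$ with a footprint of size at most $s$. The footprint of the kit
consists of $u$ and the footprints of these patches. By copying the specified
parent, $u$ can separate any one pair of $S(u)$.

A \emph{generator} is an out-tree in $H_j[U_j]$, called its \emph{skeleton},
whose leaves are exits carrying kits with pairwise disjoint footprints. The root
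is its \emph{top}. The skeleton must consist of $m+s$ subtrees, called
\emph{groups}, and the paths from the top to their roots. Each group has $m$
leaves and out-degrees at most two, and no group root lies below another. The
footprint of a generator is the union of its skeleton and the footprints of its
kits. It has at most
\[
g=m(m+s)(L+1+m^2s)
\]
vertices, and those outside the skeleton have rank below $j$.

\begin{lemma}[Programming a generator]
\label{lem:program}
Let a generator have top $y$.
\begin{enumerate}[label=(\alph*),nosep]
\item For each skeleton vertex $v$ and each $\tau\in S(y)$, one kit yields a
tree at $v$ separating $\tau$.
\item Let $f$ be a nonzero profile that separates only pairs in $S(y)$. Any $m$
groups yield a tree at $y$ computing $f$, using at most one patch from each of
their kits.
\end{enumerate}
\end{lemma}

\begin{proof}
Every leaf $u$ has $S(u)=S(y)$. For (a), copy along a path from $v$ to a leaf.
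For (b), assign a group to each $p$ with $f_p=1$. In that group, assign a leaf
to each of the at most $m$ indices $q$ with $f_q=0$, and let it separate
$(p,q)$. Copies and binary AND gates compute the conjunction of these leaves at
the group root. It is one at $p$ and zero wherever $f$ is zero. OR gates on the
paths from the top combine these conjunctions into $f$.
\end{proof}

Stability allows us to connect the terminals to disjoint generators, with room
to spare. Put $\delta=1/(L+1)$.

\begin{lemma}[Linking to generators]
\label{lem:link}
There are generators with pairwise disjoint footprints and a subgraph $\Gamma$
of $H_j$ with the following properties. The sinks of $\Gamma$ are the tops, and
$\Gamma$ contains no other vertex of a footprint. Moreover, $\Gamma$ carries a
fractional flow into the tops that sends one unit from each vertex of $X_j$ and
at most $1-\delta$ through every other vertex.
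\end{lemma}

Appendix~\ref{app:link} contains the proof. By integrality of flows, $\Gamma$
has a family $\Pi$ of vertex-disjoint paths, one from each vertex of $X_j$ to a
top. The generators reached by $\Pi$ are \emph{used}, and the others are
\emph{spare}.

Form the \emph{residual graph} by splitting each nonterminal vertex $v$ of
$\Gamma$ into an arc $v^-\to v^+$ and reversing all arcs along $\Pi$. An
\emph{augmenting path from $z$} leads in this graph from $z^-$ to $y^+$, where
$y$ is a spare top. Augmenting along such a path $P$ gives vertex-disjoint paths
from $X_j\cup\{z\}$ to tops. They use only vertices of $\Pi$ and $P$, and they
include every path of $\Pi$ that $P$ does not meet.

\begin{lemma}[Short augmenting paths]
\label{lem:augment}
For every vertex set $Z$, all but $M^{O(1)}|Z|$ of the nonterminal vertices on
$\Pi$ have an augmenting path of length $M^{O(1)}$ that avoids $Z$.
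\end{lemma}

This is proved in Appendix~\ref{app:augment}. Neither bound depends on $|X_j|$,
which is why the $s_j$ can be fixed before the $B_j$.

\subsection{The Induction Step}

\begin{proposition}[Adding one rank]
\label{prop:step}
There is an $s_j$-repairable $j$-forest with at most $s_j|X_j|$ more vertices
than $\calF$.
\end{proposition}

\begin{proof}
For $x\in X_j$, let $y$ be the end of its path in $\Pi$. Since $S(y)=S(x)$,
Lemmas~\ref{lem:mono}(a) and~\ref{lem:program}(b) let the generator compute
$\lambda(x)$ at $y$. Copy this profile along the path. The required patches have
disjoint footprints, so applying all of them gives a $j$-forest $\calF^*$.

The \emph{block} of a generator is its footprint together with its path in
$\Pi$, if it has one. Blocks are pairwise disjoint and have at most $g+L$
vertices. This gives the bound on the size of $\calF^*$.

To prove repairability, let $Z$ be given. Let $Z_1$ be the union of $Z$ and all
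blocks that meet $Z$. Let $Z_2$ be the set of exceptions in
Lemma~\ref{lem:augment} for $Z_1$. Define $Z^+$ as the union of $Z_1$, the set
$Z_1^+$ supplied by the repairability of $\calF$, and all blocks that meet
$Z_2$. Then $|Z^+|\le(sM)^{O(1)}|Z|$. Note that a block with a vertex outside
$Z_1$ avoids $Z_1$ entirely.

Let $Q$ be a $\tau$-path from a free vertex $e$ of rank at most $j$, with no free
vertex in $Z^+$. Its vertices in $U_j$ form an initial segment $Q_j$, possibly
empty. There are three cases.

\emph{Case 1: $Q_j$ meets no block.} If $Q_j$ contains all free vertices of $Q$,
copy along $Q$. Otherwise, the rest of $Q$ gives a patch of $\calF$ whose
footprint $F$ has size at most $s$ and avoids $Z_1$. Copy its result along
$Q_j$. The set $F$ meets at most $s$ kits, so every generator has $m$ groups
whose kits avoid $F$. Reprogram each used generator that meets $F$ on such
groups. All patches now in use have disjoint footprints. The changed trees lie
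in $Q_j$, $F$, and at most $s$ blocks that meet $F$, and all these sets avoid
$Z$.

In the other cases, let $v$ be the first vertex of $Q_j$ in a block, and let
$Q'$ be the part of $Q_j$ strictly before $v$. The block of $v$ avoids
$Z_1\cup Z_2$. Since $v$ has rank $j$, it lies on a skeleton or on $\Pi$.

\emph{Case 2: the block of $v$ is spare.} Apply Lemma~\ref{lem:program}(a) at
$v$ and copy along $Q'$. The changed trees lie in $Q'$ and this block.

\emph{Case 3: the block of $v$ is used.} Let $z=v$ if $v$ is on $\Pi$, and
otherwise let $z$ be the top of its generator. Since $z\notin Z_2$, it has an
augmenting path $P$ of length $M^{O(1)}$ avoiding $Z_1$. We obtain a route for
$e$ as follows.
\begin{itemize}[nosep]
\item Suppose $P$ meets $Q'$, and let $z'$ be the last vertex of $Q'$ along $P$.
Augment along the part of $P$ that starts at $(z')^-$. The new paths contain no
other vertex of $Q'$. Follow $Q'$ from $e$ to $z'$, and then follow the new path
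of $z'$ to a top.
\item Suppose $P$ avoids $Q'$ and $z=v$. Augment along $P$. Follow $Q'$ to $v$,
and then follow the new path of $v$ to a top.
\item Suppose $P$ avoids $Q'$ and $z\ne v$. Augment along $P$. The new path of
the sink $z$ is trivial, so no terminal uses its generator any longer. Follow
$Q'$ to the skeleton vertex $v$.
\end{itemize}
In each case the route is disjoint from the new paths of the terminals, and it
ends in a generator that none of them uses. Apply Lemma~\ref{lem:program}(a)
there and copy along the route. Apply Lemma~\ref{lem:program}(b) for each
terminal whose path has changed. The changed trees lie in $Q'$, $P$, and the
blocks that meet $P$, and all these sets avoid $Z$.

In all three cases the footprint has size $(sM)^{O(1)}\le s_j$.
\end{proof}

\subsection{The Pruning Theorem}

\begin{theorem}[Polynomial pruning]
\label{thm:main}
Let $\calD$ have $m\ge1$ distinct input vectors. Every binary network of depth
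$L$ with $\omega$ outputs has a subnetwork of size at most
$(2m\omega L)^{2^{O(m^2)}}$ with the same predictions on $\calD$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:step} for $j=1,\dots,m^2$.
By~\eqref{eq:param} and Proposition~\ref{prop:stable}, the resulting forest and
the non-input part of $K$ have $M^{2^{O(m^2)}}$ vertices in total. Use the gates
of the forest, let the frozen exits keep their gates in $H$, and deselect all
other arcs. By induction from the input layer, every frozen vertex has its
original profile. For terminals this follows from the definition of a forest,
and for exits from (S1). Outputs in $H$ are frozen, and the other outputs still
compute zero. Every gate selects at most $2m$ arcs.
\end{proof}

Selected arcs that lie on no selected input--output path can be dropped, so the
same bound holds for the number of paths.

\section{Lower Bound: The Exponent Must Grow}

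\begin{theorem}[Every polynomial degree is needed]
\label{thm:lower}
For every $r\ge0$ there is a training set with $6r+2$ examples, $\alpha=14r+1$,
and $\omega=1$ that has the following property. For every $k\ge1$, some
architecture of depth at most $r(6k+2)+1$ fits it exactly, and every exact fit
on that architecture selects at least $k^r$ arcs leaving the inputs.
\end{theorem}

Each path contains only one such arc. For fixed $r$, we therefore need
$\Omega(L^r)$ paths. For $k=2$, we get $2^{\Omega(L)}$ paths with $m=O(L)$
examples.

The construction sends two signals through alternating bottlenecks. Each
bottleneck forces the next one to read an auxiliary signal, and this signal is
produced by a copy of the construction for $r-1$. In this section arcs have
their usual forward direction.

\begin{proof}
It suffices to build a DAG with one sink. It can then be layered by longest
paths from the sources, subdividing arcs that skip layers. A subdivision vertex
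either copies or computes zero, so this does not affect the claim. For $r=0$,
take one arc and the examples $(1,1)$ and $(0,0)$.

\emph{Data.} Let $r\ge1$. Class indices are taken modulo $4$, and $\equiv$
denotes equal parity. There are positive classes $P_i$ and negative classes
$Q_i$. The positive and negative examples for $r-1$ become $P_0$ and $Q_2$,
respectively. Each of the other six classes is one new example. Put
$C_i=P_i\cup Q_i$, and identify a profile with the set of examples on which it
is one. The old inputs keep their values on $P_0\cup Q_2$, are one on
$Q_0\cup Q_1$, and are zero on the other four classes. We add fourteen inputs:
\begin{gather*}
z_1=C_1\cup C_3,\qquad y_{0,1}=C_1\cup C_2,\qquad y_{0,3}=C_3\cup C_0,\\
u_i=C_i\cup Q_{i+1}\ \ (i\ne0),\qquad
u'_i=C_i\cup C_{i+1}\cup Q_{i+2},\qquad v_i=P_i\cup Q_{i+1}.
\end{gather*}
The first three are the \emph{start inputs}.

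\emph{Architecture.} For $1\le t\le2k$ and both $i\not\equiv t$, add a vertex
$y_{t,i}$ with parents $z_t,u_i,u'_i$, and a vertex $a_{t,i}$ with parents
$y_{t,i},y_{t-1,i-1}$. The two vertices $a_{t,i}$ are the parents of $z_{t+1}$.
For each of the $k$ odd values of $t$, the vertex $u_0$ is the output of a fresh
copy of the DAG for $r-1$. These copies share only the old inputs. Finally, the
output has four parents $o_i$, where $o_i$ has parents $v_i$ and the vertex
$z_t$ with $t\in\{2k,2k+1\}$ and $t\equiv i$. The depth grows by at most $6k+2$.

\emph{An exact fit.} Fit the old data in every copy. The old inputs are all one
or all zero on each new example, so every copy computes $C_0\cup Q_1$. Select
all remaining arcs. Give bias one to the $y_{t,i}$, $a_{t,i}$, and $o_i$, and
bias zero to the $z_t$ and the output. Induction on $t$ gives
$z_t=C_t\cup C_{t+2}$, $y_{t,i}=C_i\cup C_{i+1}$, and $a_{t,i}=C_i$. Hence
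$o_i=P_i$, and the output is correct.

\emph{Every copy is needed.} Fix any exact fit and any examples $p_i\in P_i$ and
$q_i\in Q_i$. Write $[i,i']$ for the pair $(p_i,q_{i'})$. Among the inputs, only
the $v_i$ separate a pair $[i,i]$. By Lemma~\ref{lem:inherit}, no $y$- or
$z$-vertex separates such a pair. Consequently,
\begin{equation}
\label{eq:conflict}
\text{no $y$- or $z$-vertex separates both $[i,i']$ and $[i',i'']$.}
\end{equation}
The output separates $[i,i+1]$, and the only inputs that do so are start inputs.
Thus there is a path $\pi_i$ from a start input to the output on which every
vertex separates $[i,i+1]$. It meets $\{z_t,z_{t+1}\}$ for each $1\le t\le2k$.

We first claim that $z_t$ separates $[i,i+1]$ for both $i\equiv t$. This holds
for $t=1$. If it holds for $t$, then~\eqref{eq:conflict} forces the two paths
$\pi_i$ with $i\not\equiv t$ to avoid $z_t$, so they pass through $z_{t+1}$.
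This proves the claim. For $i\not\equiv t$, it follows that $z_t$ is zero on
$q_i$, and hence on $p_i$.

Next we claim that $y_{t,i}$ separates $[i,i-1]$. This holds for $t=0$. For
$t\ge1$, the first claim shows that $z_{t+1}$ separates $[i,i-1]$, so one of
$y_{t-1,i-1}$, $y_{t-1,i+1}$, $y_{t,i+2}$, and $y_{t,i}$ does too. The first two
are excluded by induction and~\eqref{eq:conflict}. The third is excluded because
all its parents are zero on $p_i$. This includes $u_0$ when $i=2$, since all old
inputs are zero on $p_2$.

Now let $t<2k$ be odd. The path $\pi_1$ passes through $z_t$ and then through
$y_{t,0}$ or $y_{t,2}$. The latter separates $[2,1]$, so it cannot separate
$[1,2]$. Thus $y_{t,0}$ separates $[1,2]$ and $[0,3]$, and therefore $[0,2]$.
Its parent $z_t$ is zero on $p_0$, and its parent $u'_0$ is one on $q_2$. Hence
its copy of $u_0$ separates $(p_0,q_2)$.

Since $p_0$ and $q_2$ were arbitrary, each of the $k$ copies fits the old data
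exactly. The copies are arc-disjoint, and by induction each selects at least
$k^{r-1}$ arcs leaving the inputs.
\end{proof}

\section{Algorithms for Shallow Architectures}

An instance $I$ of the training problem consists of an architecture with $n$
vertices, a training multiset, and a bound on the number of examples that may be
predicted incorrectly.

\begin{corollary}[Training time]
\label{cor:alg}
Binary training can be solved deterministically in time $2^{k}\,|I|^{O(1)}$,
where $k=(2m\omega L)^{2^{O(m^2)}}$ and $m\le2^\alpha$ is the number of distinct
input vectors.
\end{corollary}

\begin{proof}
We use color coding \citep{ayz1995}. By Theorem~\ref{thm:main}, some optimal
network has at most $k'=M^{2^{O(m^2)}}$ non-input vertices that are outputs or
have a nonzero profile. Suppose every non-input vertex is given a proposed
profile, described by $m$ bits. Declare the inputs \emph{confirmed}, with their
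true profiles. Then, layer by layer, confirm a vertex if some gate on at most
$2m$ confirmed parents produces its proposed profile. It suffices to consider
two parents of each profile, so there are $2^{O(m^2)}$ gates to try.

If all outputs are confirmed, we obtain a network and can compute its error. If
the proposal agrees with the optimal network on the $k'$ vertices above, all of
them are confirmed. \citet{nss1995} construct, in time $2^{O(a)}N^{O(1)}$, a
family of binary strings of length $N$ that shows every pattern on every set of
$a$ positions. Try all proposals in this family, for $N=mn$ and
$a=\min\{mk',N\}$.
\end{proof}

For fixed $\alpha$ and $\omega$, the running time is quasi-polynomial if
$L=(\log n)^{O(1)}$, and it is $2^{n^{o(1)}}|I|^{O(1)}$ if $L=n^{o(1)}$. Under
the Exponential Time Hypothesis, training in fixed dimensions is therefore not
NP-hard on any class of architectures of depth $n^{o(1)}$.

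\section{Discussion and Open Problems}

A fixed task can be forced to use any prescribed power of the depth, provided it
has enough examples, but it can never be forced beyond a polynomial. We leave
three questions.
\begin{enumerate}[nosep]
\item \emph{The exponent.} For one output, the optimal exponent of $L$ lies
between $\lfloor(m-2)/6\rfloor$ and $2^{O(m^2)}$. Is it polynomial in $m$?
\item \emph{Efficient pruning.} Condition (S2) quantifies over all small sets,
and we do not give a polynomial-time test for it. For fixed $m$, can a given
network be pruned to polynomial size in polynomial time?
\item \emph{Other quantizations.} Lemma~\ref{lem:program} reconstructs a neuron
from the pairs that it separates. Does polynomial pruning persist with signed
weights or more activation levels?
\end{enumerate}

\section*{AI Use Statement}
This manuscript, including its proofs, was produced by an AI system. The proofs
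have not been machine-checked.

\appendix

\section{Proofs for Stable Sets}
\label{app:stable}

We prove Proposition~\ref{prop:stable}. Start with the inputs and outputs
frozen. While $K$ is not stable, perform one of the following steps. We call $j$
the \emph{level} of the step.
\begin{enumerate}[label=(F\arabic*),nosep]
\item If a frozen exit of rank $j$ has a free parent, freeze all its parents.
\end{enumerate}
If (F1) does not apply, then (S2) fails for some $j$ and $Z$. Let $Y$ be a
closest cut for $A_Z$. The set $N=N_Y$ is nonempty because $c(Y)<c(X_j)$.
\begin{enumerate}[label=(F\arabic*),nosep,start=2]
\item If some $y\in Y\cap U_j$ is strictly deeper than every vertex of $N$,
freeze a deepest such $y$.
\item Otherwise, freeze $Z$.
\end{enumerate}
Every step enlarges $K$; for (F3) this is shown in the proof of
Claim~\ref{cl:f3}. Thus the process ends with a stable set. Let $k_j$ be
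$\omega$ plus the number of vertices frozen by steps of level at least $j$, so
that $k_{m^2+1}=\omega$.

Fix $j$. Ranks never increase, and an exit remains an exit while its rank stays
the same. Hence a vertex enters $X_j$ at most once. Call such an entry an
\emph{arrival}, unless the vertex has just been frozen by (F2) at level $j$.
Initial members of $X_j$ also count as arrivals. Vertices frozen at lower
levels, or by (F1) or (F3) at level $j$, have rank below $j$ or are exits of
rank $j$. They never enter $X_j$. There are therefore at most $k_{j+1}$
arrivals.

We also use the following observation.
\begin{itemize}
\item[$(*)$] After any step, a path of the new $H_j$ that starts at a vertex of
the old $H_j$ is a path of the old $H_j$.
\end{itemize}
Indeed, its later vertices were free before the step. Their old ranks are at
most $j$ by Lemma~\ref{lem:mono}(b), and at least $j$ by
Lemma~\ref{lem:mono}(c).

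\begin{claim}
\label{cl:f2}
There are at most $M^2k_{j+1}$ steps (F2) of level $j$.
\end{claim}

\begin{proof}
For $1\le t\le L$, let $F_t$ be the set of vertices of depth $t$ frozen so far by
these steps, and put
\[
\rho_t=c(F_t)+\mu(\{v\in U_j:d(v)=t\}).
\]
Paths starting at an arriving terminal contribute at most $L+1$ to $\rho_t$. We
show that nothing else increases $\rho_t$. By $(*)$, it suffices to consider a
step (F2) of level $j$ that freezes $y$, and a depth $t\ge d(y)$.

Take a path family attaining the new value of $\mu$, and discard the paths that
start at arrivals of this step. If $t=d(y)$, add $c(y)$ trivial paths at $y$ to
account for the growth of $F_t$. By $(*)$, this family lies in the old $H_j$,
and it respects the capacities. Its paths start in the old $X_j\cup\{y\}$, which
is contained in $N\cup Y$. They end outside $N$, because $y$ is deeper than $N$.
Hence each of them meets $Y$. Keep its suffix from its last vertex in $Y$. This
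suffix avoids $N$, since every arc leaving $N$ enters $Y$.

A maximum path family to $A_Z$ has $c(Y)$ paths. Each meets $Y$ exactly once,
and each $v\in Y$ lies on $c(v)$ of them. Their prefixes up to $Y$ lie in $N$,
apart from their last vertices. Attach distinct prefixes to the suffixes kept
above. The result respects the capacities and leads from the old $X_j$ to the
vertices of depth $t$ in the old $U_j$. Thus $\rho_t$ has not increased, except
through arrivals.

At the end, $|F_t|\le\rho_t\le(L+1)k_{j+1}$. Summing over $t$ proves the claim.
\end{proof}

In particular, at most $(1+M^2)k_{j+1}\le M^3k_{j+1}$ vertices ever enter $X_j$.

\begin{claim}
\label{cl:f3}
There are at most $M^6k_{j+1}$ steps (F3) of level $j$.
\end{claim}

\begin{proof}
Let $A_{t,\sigma}$ be the set of vertices of $U_j$ with depth $t$ and score at
least $\sigma$, and put
\[
\Xi=\sum_{t=1}^{L}\sum_{\sigma=1}^{m^2L}\mu(A_{t,\sigma}).
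\]
Paths starting at a vertex that has just entered $X_j$ contribute at most
$(L+1)m^2L^2\le M^3$ to $\Xi$. Apart from these contributions, no term
increases, by $(*)$ and because scores do not increase. We show that in a step
(F3) of level $j$ some term strictly decreases, again apart from these
contributions.

Let $t$ be the largest depth in $N$. A vertex of $N$ at depth $t$ has no out-arc
in $H_j$, since the head of that arc would qualify for (F2). Hence it is an exit
in $U_j$. It does not belong to $A_Z$, so the step freezes it or lowers its
score. In particular, $Z\ne\emptyset$. Let $v$ have the largest score $\sigma$
among these vertices, and let $A$ be the set $A_{t,\sigma}$ before the step.
After the step, paths from old terminals to the new $A_{t,\sigma}$ end in
$A\setminus N$.

Put $\bar A=U_j\setminus N$. Then $A_Z\subseteq\bar A$ and
$\mu(\bar A)=c(Y)=\mu(A_Z)$. Since $Y$ is a closest cut,
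$\mu(\bar A\cup\{v\})>\mu(\bar A)$. Submodularity now gives
\[
\mu(A)\ge\mu((A\setminus N)\cup\{v\})>\mu(A\setminus N),
\]
as required. Since $\Xi$ is a nonnegative integer, the number of these steps is
at most $M^3\cdot M^3k_{j+1}$.
\end{proof}

The outputs, the vertices frozen at higher levels, and those frozen by (F2) or
(F3) at level $j$ number at most $2M^6B_jk_{j+1}$. Only these vertices can
trigger (F1) at level $j$. Each does so at most once and freezes at most $2m$
parents. Therefore $k_j\le(2m+1)\cdot2M^6B_jk_{j+1}\le M^8B_jk_{j+1}$. Downward
induction gives $k_j\le\kappa_j$, which proves
Proposition~\ref{prop:stable}.\qed

\section{Proofs for Generators}
\label{app:link}

We prove Lemma~\ref{lem:link}, and may assume $X_j\ne\emptyset$. Put
\[
R=c(X_j),\qquad \theta=R(M+g),\qquad \beta=LR\theta .
\]
For a vertex set $W$, let $T_t(W)$ be the set of tops of depth at most $t$ of
generators whose footprints avoid $W$.

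\subsection{Generators Are Plentiful}

\begin{fact}[Disjoint subtrees]
\label{fact:trees}
Let a family of $a$ disjoint out-trees in $H$ have at least $k(a+M\nu)$ leaves,
where $k\ge2$. Then it has $\nu$ vertices, none below another, each with at
least $k$ leaves below it.
\end{fact}

\begin{proof}
Call a vertex heavy if it has at least $k$ leaves below it. Let $\nu'$ be the
number of heavy vertices with no other heavy vertex below them. There are at
most $(L+1)\nu'$ heavy vertices, and each is the nearest heavy vertex above at
most $2mk$ leaves. Trees without a heavy vertex have at most $ka$ leaves in
total. The number of leaves is thus at most $k(a+M\nu')$, so $\nu'\ge\nu$.
\end{proof}

Put $\ell_1=(2m)^m$ and $\ell_2=\ell_1(1+M(m+s))$. An out-tree with at least
$\ell_1$ leaves has a root--leaf path with at least $m$ branching vertices.
Adding side paths to leaves at $m-1$ of them gives a subtree with $m$ leaves and
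out-degrees at most two. By Fact~\ref{fact:trees}, every out-tree with at least
$\ell_2$ leaves therefore contains a tree of the shape required of a skeleton,
whose leaves are among its own.

\begin{claim}
\label{cl:plenty}
If $|W|\le\beta$, then $\mu(T_L(W))=R$.
\end{claim}

\begin{proof}
By Fact~\ref{fact:flow}(b), it suffices to show that $N_Y$ meets $T_L(W)$
whenever $c(Y)<R$. Put $\ell_3=\ell_2(|X_j|+M(|X_j|+\beta+1))$. We choose
$\ell_3$ exits in $N_Y$, one at a time, with kits whose footprints are pairwise
disjoint and avoid $W$.

Let $Z_0$ be the union of $W$ and the footprints chosen so far, and let $Z_0^+$
come from the repairability of $\calF$. Let $Z$ consist of the free vertices of
rank below $j$ in $Z_0^+$ and the exits of $U_j$ in $Z_0$. Since
$|X_j|\le M^3\kappa_{j+1}$, we have
\[
|Z|\le(s+1)\bigl(\beta+\ell_3(1+m^2s)\bigr)
\le(sM^m\kappa_{j+1})^{O(1)}\le B_j .
\]
By (S2) and $c(Y)<R$, there is an exit $u\in A_Z\cap N_Y$, and it lies outside
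$Z_0$. For each $\tau\in S(u)$, Lemma~\ref{lem:mono}(c) gives a $\tau$-path from
$u$ avoiding $Z$. The free vertices after $u$ on this path have rank below $j$,
so they avoid $Z_0^+$. Either the second vertex of the path is frozen, or
repairability gives a patch there whose footprint avoids $Z_0$. This is the
required kit at $u$.

Connect the chosen exits to terminals by at most $|X_j|$ disjoint out-trees
inside $N_Y$, for example by restricting a search forest. The chosen exits are
sinks of $H_j$, so they are the leaves. By Fact~\ref{fact:trees}, there are
$|X_j|+\beta+1$ disjoint subtrees with at least $\ell_2$ leaves each. One of them
avoids $X_j\cup W$. It contains the skeleton of a generator with its top in
$N_Y$ and its footprint outside $W$.
\end{proof}

\subsection{Choosing Disjoint Generators}

Start with $W=\emptyset$. As long as adding at most $\theta$ vertices to $W$
lowers one of the numbers $\mu(T_t(W))$, $1\le t\le L$, add them. This happens
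at most $LR$ times, so $|W|\le\beta$. At the end, $\mu(T_L(W))=R$ by
Claim~\ref{cl:plenty}, and
\begin{equation}
\label{eq:robust}
\mu(T_t(W\cup W'))=\mu(T_t(W))\qquad
\text{for all $t$ and all $W'$ with $|W'|\le\theta$.}
\end{equation}

We work in the matroid of Fact~\ref{fact:flow}(a), identifying a vertex set with
the set of its copies. By extending bases successively, choose $R$ disjoint
paths such that, for every $t$, their ends of depth at most $t$ form a basis of
$T_t(W)$. We replace these ends one at a time, in decreasing order of depth, and
attach a generator to each replacement.

Let $u$ be the next end to be replaced, and let $t$ be its depth. Let $I$ be the
set of current ends of depth at most $t$. Let $J$ be the set of copies at which
the paths ending deeper pass depth $t$. Truncating those paths shows that
$I\cup J$ is independent. Let $W'$ consist of the vertices of depth at least $t$
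on the paths ending deeper, together with the footprints of all generators
attached so far. Then $|W'|\le\theta$.

By~\eqref{eq:robust}, some $u'\in T_t(W\cup W')$ lies outside the span of
$I\setminus\{u\}$. It has depth exactly $t$, since $I\setminus\{u\}$ spans
$T_{t-1}(W)$. The set $I'=(I\setminus\{u\})\cup\{u'\}$ is again a basis of
$T_t(W)$. As $I$ and $I'$ have the same span, $I'\cup J$ is independent. Take
disjoint paths to $I'\cup J$ and append the old suffixes at $J$. Attach to $u'$
a generator with that top whose footprint avoids $W\cup W'$.

The attached generators have disjoint footprints. A skeleton with its top at
depth $t$ lies at depths at least $t$, and only its top has depth $t$. It avoids
the paths that end deeper, and the parts of those paths at depths at least $t$
never change again. In the final family, the other paths end at smaller depths
or at the tops of their own generators. Footprint vertices outside the skeleton
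are not in $H_j$ at all. Hence each final path meets the footprints only in its
own end.

Project the paths to $H_j$, and let $\Gamma$ be their union. Exactly $c(x)$
paths start at each terminal $x$. Give each of them weight $1/c(x)$. A
nonterminal vertex $v$ lies on at most $c(v)\le L$ paths, all of which start at
terminals of capacity at least $c(v)+1$. Its total weight is therefore at most
$L/(L+1)=1-\delta$. This proves Lemma~\ref{lem:link}.\qed

\section{Proofs for Augmenting Paths}
\label{app:augment}

We prove Lemma~\ref{lem:augment}. We call the vertices of the split graph
\emph{nodes}, and those on $\Pi$ \emph{occupied}. Let $\phi$ be the flow of
Lemma~\ref{lem:link} in the split graph. It is at most $1-\delta$ on every arc.
Define a flow $\psi$ on the residual graph by giving an unreversed arc $a$ the
value $\phi(a)$, and the reverse of an arc $a$ of $\Pi$ the value
$1-\phi(a)\ge\delta$.

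The flow $\psi$ is conserved at all nodes except the nodes $y^+$ of tops. At a
used top, its net outflow is at least $\delta$. The total inflow and the total
outflow of each node are at most $2$.

Let $A$ be a set of nodes that contains no node $y^+$ of a spare top, and let it
contain $a$ occupied nodes. At least $a/(2L+1)$ paths of $\Pi$ meet $A$. If such
a path ends in $A$, its end has net outflow at least $\delta$. Otherwise it has
an arc leaving $A$, whose reverse brings at least $\delta$ into $A$. With
$\gamma=\delta/(4(2L+1))$, conservation gives
\begin{equation}
\label{eq:expand}
\psi(\text{arcs leaving }A)\ge4\gamma a .
\end{equation}

For a node outside $Z$, define its \emph{distance} as the least number of
occupied nodes on a residual path that starts there, avoids $Z$, and ends at
$y^+$ for a spare top $y$. The distance is infinite if there is no such path.
For $i\ge0$, let $A_i$ be the set of nodes outside $Z$ with distance greater
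than $i$, and let $a_i$ be the number of its occupied nodes. An arc leaving
$A_i$ either enters one of the at most $2|Z|$ nodes of $Z$, or starts at an
occupied node of distance exactly $i+1$. By~\eqref{eq:expand},
\[
4\gamma a_i\le2(a_i-a_{i+1})+4|Z| .
\]
Thus $a_{i+1}\le(1-\gamma)a_i$ whenever $a_i\ge2|Z|/\gamma$. For
$\ell=\lceil\gamma^{-1}\ln(2|V(H)|+1)\rceil=M^{O(1)}$, it follows that
$a_\ell\le2|Z|/\gamma$.

Consequently, all but $|Z|+2|Z|/\gamma$ nonterminal vertices on $\Pi$ have an
augmenting path that avoids $Z$ and contains at most $\ell$ occupied nodes. A
stretch of unoccupied nodes uses only unreversed arcs, so it has at most $2L$
nodes. The whole path therefore has length $M^{O(1)}$.\qed

\end{document}
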